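# A short proof that trees can be inferred from path frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akutsu, Fukagawa, Jansson and Sadakane showed that a tree of bounded degree with prescribed numbers of vertex-labeled paths can be found in time polynomial in its size, provided that the alphabet and the maximum path length are fixed. This paper gives a short proof of their theorem. The algorithm joins rooted trees by an edge in all possible ways and keeps one tree for each vector of path counts, the counts being taken with the root marked. The same proof handles the approximate problem and tottering paths, and it shows that the degree need not be bounded. The accompanying NP-hardness results are also derived from a single reduction, which uses only trees of maximum degree 3.

**keywords:** Pre-image; Path frequency; Dynamic programming; NP-hardness

## 1 Introduction

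Many kernel methods describe a molecule by a *feature vector* that records how often each sequence of atoms occurs along a short path. To design molecules with such methods, one must also go in the opposite direction, from a promising vector to a graph. This is the *pre-image problem* for graphs [6].

Akutsu, Fukagawa, Jansson and Sadakane [3] studied the complexity of this problem, extending a conference paper by the first two authors [1]. Their main theorem [3, Theorem 3] states that a tree with a given feature vector can be found in time polynomial in its number of vertices when the alphabet $\Sigma$, the path length bound $K$ and the degree bound $D$ are constants. They also treated the approximate version, and proved strong NP-hardness in three settings where some of these parameters are unbounded.

Their algorithm grows a tree leaf by leaf in order of depth. It must therefore remember a whole frontier: the current height $d$, and the number of subtrees of each isomorphism type rooted at depth $d-K$. One update rule applies when the height stays the same and another when it increases. The degree bound keeps the number of isomorphism types finite.

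We first reprove this theorem by building the tree toward its root. Only the root can then receive a new edge, so it suffices to remember the root's degree and the feature vector of the tree with its root marked. The frontier, the heights, the isomorphism types and the update rules all disappear. The proof consists of one bijection (Lemma 1) and one induction (Lemma 2), and it does not need $D$ to be constant. Next, in an independent section, we replace the three reductions of [3, Theorems 4–6] by one.

The ingredients have clear precedents. Composing rooted trees by an edge and keeping one representative of each equivalence class is a standard method; see Bern, Lawler and Wong [7]. Azam et al. [5] and Akutsu and Nagamochi [4] use dynamic programming on frequency vectors of subtrees, with stored sample trees, for restricted classes of chemical graphs with other descriptors. The observation needed here is that marking the root makes this method work for paths of any fixed length. Our reduction shares with [3, Section 5.1] the idea of representing a triple by a vertex through which short paths see only pairs.

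Among other related results, Nagamochi [13] solved the case $K=1$ by graph detachment. Further classes of graphs are treated by Akutsu and Fukagawa [2] and by Fazekas et al. [10], whose full text we have not been able to compare. Reconstruction of general graphs from homomorphism counts is studied in [8, 11]. None of these results is used below.

## 2 Problem definitions

Graphs are simple and undirected, with vertices labeled by letters of $\Sigma$. As in [3], a *path* of length $h\ge 0$ is a sequence $(p_0,\ldots,p_h)$ of vertices in which consecutive vertices are adjacent; vertices may repeat. Its *label* is the word formed by the labels of $p_0,\ldots,p_h$. It is *tottering* if $p_i=p_{i+2}$ for some $i$.

One may count either all paths or only the non-tottering ones. We fix one of these conventions, and every result below holds for both. The *feature vector* $\boldsymbol f_K(G)$ of level $K$ has a coordinate for each word $t$ of $1$ to $K+1$ letters, equal to the number of paths in $G$ labeled $t$.

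An input is a vector $\boldsymbol v$ of nonnegative integers $\boldsymbol v[t]$ indexed by the same words. We say that $G$ *realizes* $\boldsymbol v$ if $\boldsymbol f_K(G)=\boldsymbol v$. Such a graph has exactly $n=\sum_{a\in\Sigma}\boldsymbol v[a]$ vertices. The following problems from [3] are posed for a specified class of connected graphs.

**Definition 1 (GIPF).** *Given $\boldsymbol v$, find a graph in the class that realizes $\boldsymbol v$, or report that none exists.*

**Definition 2 (GIPF-M).** *Given $\boldsymbol v$, find a graph $G$ in the class that minimizes $\|\boldsymbol f_K(G)-\boldsymbol v\|_p$, where $p$ is a fixed positive integer.*

## 3 Algorithm for trees

In this section $K$ and $\Sigma$ are fixed, and the class consists of the trees of maximum degree at most $D$. The bound $D$ may be a constant, a part of the input, or $\infty$.

### 3.1 Exact inference

For a rooted tree $T$, let $T^*$ be the tree obtained by changing the label $a$ of the root to a new letter $a^*$. Define the *profile* of $T$ by

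$$\pi(T)=\bigl(\text{degree of the root},\ \boldsymbol f_K(T^*)\bigr),$$

where the feature vector is over the alphabet of $2|\Sigma|$ plain and starred letters. Erasing the stars shows that $\pi(T)$ determines $\boldsymbol f_K(T)$, and hence the number of vertices of $T$.

The *join* $S\circ T$ of two rooted trees is formed from disjoint copies of them by adding an edge between their roots. Its root is that of $S$.

**Lemma 1.** *If $\pi(S)=\pi(S')$ and $\pi(T)=\pi(T')$, then $\pi(S\circ T)=\pi(S'\circ T')$.*

*Proof.* The root degree increases by one in both joins. It remains to compare paths, all of which are taken to have length at most $K$. By hypothesis, there is a bijection from the paths of $S$ to those of $S'$ that preserves the label and the positions at which the root is visited. There is such a bijection from $T$ to $T'$ as well.

Cut a path of $S\circ T$ at every step along the new edge. This identifies it with a sequence of *pieces*, which are paths lying alternately in $S$ and $T$. Every piece but the last ends at a root, and every piece but the first begins at a root. The path is non-tottering exactly when all pieces are non-tottering and no piece other than the first and last is a single vertex.

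The two bijections preserve all these conditions. Applying them piece by piece therefore gives a path of $S'\circ T'$ with the same label and the same root positions. The inverse bijections undo this map, so the two joins have the same marked feature vector. □

Given a size limit $M$, we construct lists $L_1,\ldots,L_M$ of rooted trees.

> Let $L_1$ consist of the $|\Sigma|$ one-vertex trees.
>
> For $m=2,\ldots,M$, form all joins $S\circ T$ with $S\in L_i$, $T\in L_{m-i}$ and $1\le i<m$. Discard those with a vertex of degree greater than $D$. From the rest, put one tree of each profile into $L_m$.

Every member of $L_m$ has $m$ vertices and maximum degree at most $D$. Conversely, no profile is missed.

**Lemma 2.** *Every rooted tree $U$ with $m\le M$ vertices and maximum degree at most $D$ has the same profile as some member of $L_m$.*

*Proof.* We use induction on $m$, the case $m=1$ being immediate. If $m>1$, delete an edge at the root to write $U=S\circ T$. By induction, earlier lists contain trees $S'$ and $T'$ with the profiles of $S$ and $T$, so $S'\circ T'$ is formed at step $m$.

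The ends of its new edge have the same degrees as the ends of the deleted edge in $U$. Its other vertices keep their degrees from $S'$ and $T'$. Thus it passes the degree test, and $L_m$ receives a tree with profile $\pi(S'\circ T')$. By Lemma 1, this profile is $\pi(U)$. □

For the running time, note that $\boldsymbol f_K(T^*)$ has a constant number $q$ of coordinates. If $T$ has at most $M$ vertices, each coordinate is at most $M^{K+1}$ and the root degree is less than $M$. All stored trees have different profiles, so the lists together contain at most

$$R=M\,(M^{K+1}+1)^q$$

trees, and at most $R^2$ joins are formed. We compute the profile of each join directly, by listing its paths of length at most $K$, and compare it with the stored profiles. The total time is polynomial in $M$.

To solve GIPF, take $M=n$ and search $L_n$ for a tree that realizes $\boldsymbol v$ (if $n=0$, there is no solution). If any solution exists, we may root it arbitrarily, and Lemma 2 shows that the search succeeds. This proves:

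**Theorem 1.** *For fixed $K$ and $\Sigma$, GIPF for trees of maximum degree at most $D$ can be solved in time polynomial in $n$. The polynomial does not depend on $D$, and $D=\infty$ is allowed.*

### 3.2 Approximate inference

Let $N$ be the sum of all coordinates of $\boldsymbol v$. The feature vector of a one-vertex tree is at distance at most $N+1$ from $\boldsymbol v$. A tree with more than $M=|\Sigma|(2N+1)$ vertices uses some letter more than $2N+1$ times, so its distance exceeds $N+1$. Hence some optimal tree has at most $M$ vertices. By Lemma 2, the lists $L_1,\ldots,L_M$ contain an optimal tree, and we find it by comparing the $p$-th powers of the distances.

**Corollary 1.** *In the setting of Theorem 1, GIPF-M can be solved in time polynomial in $N$. In particular, the time is polynomial in $n$ when the coordinates of $\boldsymbol v$ are polynomially bounded in $n$.*

This gives [3, Corollary 2], whose proof works with coordinates of size $O(n)$. Some such condition is necessary for a bound in terms of $n$ alone. For example, let $|\Sigma|=1$, $K=1$, $p=2$, $D\ge2$ and $\boldsymbol v=(1,B)$. Then $n=1$, but a tree with $m$ vertices has feature vector $(m,2m-2)$, so an optimal tree has $2B/5+O(1)$ vertices.

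## 4 Hardness of graph inference

We now show that neither the bound on $K$ nor the bound on $|\Sigma|$ can be dropped from Theorem 1 unless P = NP. We reduce from the following problem, which Colbourn [9], building on Holyer [12], proved NP-complete.

**Edge Partition into Triangles**

*Instance:* A tripartite graph $H=(V,E)$ with $3m$ edges, $m\ge1$.

*Question:* Can $E$ be partitioned into $m$ triangles?

We assume that all degrees in $H$ are even, since otherwise the answer is no.

### 4.1 Hardness for a fixed alphabet

Let $\ell=\lceil\log_2|V|\rceil$ and $K=4\ell$. Number the vertices of $H$ from $0$, and write each $u\in V$ with $2\ell$ binary digits $b_1\cdots b_{2\ell}$, the first $\ell$ of which are zero. The *code* $c(u)$ is the word whose $i$-th letter is $(b_i,\ i\bmod 3)$. We call the second component the *tag*. The alphabet consists of these six letters and two untagged letters $o$ and $z$.

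The *spider* for three distinct vertices of $H$ has a center labeled $o$ and one leg for each of them. The leg for $u$ is labeled $c(u)z^K$, read outward. Its vertices at distances $\ell+1,\ldots,2\ell$ from the center form a *name* of $u$; the rest of the leg does not depend on $u$. A *chain* consists of $m$ spiders, with an edge from the tip of a leg of each spider to the tip of a leg of the next, no tip being used twice. A chain is a tree of maximum degree 3.

Consider a path of length at most $K$ in a chain. If it meets a name, it cannot leave that spider, because of the tails $z^K$. It cannot meet three names, because any two are more than $K/2$ apart. We can therefore split the feature vector of a chain into vectors of three kinds:

- $\boldsymbol a$ counts the paths that meet no name;
- $\boldsymbol a_u$ counts the paths that meet a given name of $u$ and no other name;
- $\boldsymbol a_{uw}$ counts the paths that meet given names of $u$ and $w$ in one spider.

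These vectors do not depend on the chain. Indeed, deleting all names from a chain always leaves the same labeled forest, and deleting the other names from a spider leaves a forest that depends only on $u$, or only on $u$ and $w$. The instance of GIPF is

$$\boldsymbol v=\boldsymbol a+\sum_{u\in V}\frac{\deg_H(u)}{2}\,\boldsymbol a_u+\sum_{\{u,w\}\in E}\boldsymbol a_{uw}.$$

Each of the vectors on the right can be computed by listing the $O(m\ell\,3^K)$ paths of a suitable chain, and has $O(8^K)$ coordinates. Since $K=O(\log|V|)$, we can write down $\boldsymbol v$ in unary in polynomial time.

**Lemma 3.** *If $E$ can be partitioned into triangles, then a chain realizes $\boldsymbol v$.*

*Proof.* Take one spider for each triangle. Every vertex $u$ lies in $\deg_H(u)/2$ of the triangles and every edge in exactly one, so the feature vector of the chain is the sum above. □

**Lemma 4.** *If any graph $G$ realizes $\boldsymbol v$, then $E$ can be partitioned into triangles.*

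*Proof.* For $u\ne w$, let $t_{uw}$ be the reverse of $c(u)$ followed by $o\,c(w)$, a word of $K+1$ letters. In a chain, the tags force a path labeled $o\,c(u)$ to move outward at every step, so it follows a leg for $u$. Thus $t_{uw}$ is counted by $\boldsymbol a_{uw}$ and by none of the other vectors above. Consequently,

$$\boldsymbol v[t_{uw}]>0\iff\{u,w\}\in E.\tag{1}$$

The graph $G$ has $\boldsymbol v[o]=m$ vertices labeled $o$. For each such vertex $x$, let $X(x)$ be the set of $u\in V$ for which a path labeled $o\,c(u)$ starts at $x$. By (1), every edge of $H$ is contained in some $X(x)$.

We claim that each $X(x)$ is a clique of $H$. Let $P=(p_0,p_1,\ldots)$ and $Q=(q_0,q_1,\ldots)$ start at $x$ and have labels $o\,c(u)$ and $o\,c(w)$, with $u\ne w$. Going backward along $P$ and then forward along $Q$ spells $t_{uw}$. By (1), this proves the claim unless tottering paths are excluded and $p_1=q_1$.

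In that case, let $i\ge1$ be least with $p_{i+1}\ne q_{i+1}$. Then $(p_{i+1},p_i,q_{i+1})$ is a non-tottering path on three tagged vertices whose ends have equal tags. No chain contains such a path, so its coordinate in $\boldsymbol v$ is zero, a contradiction.

Since $H$ is tripartite, each of the $m$ cliques $X(x)$ has at most three edges. Together they cover all $3m$ edges, so they are edge-disjoint triangles. □

### 4.2 Hardness for short paths

Now let $K\in\{2,3\}$ and $\Sigma=V\cup\{o,z\}$. Use the same construction with $c(u)$ the single letter $u$, whose vertex is the name. Meeting three names of a spider takes at least four steps, so the definition of $\boldsymbol v$ and Lemma 3 are unchanged, and $\boldsymbol v$ can again be written in unary in polynomial time. In Lemma 4, tags served only to force outward movement and to exclude $p_1=q_1$. Both are automatic for one-letter codes. The two versions of the reduction give:

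**Theorem 2.** *For every class of connected graphs that contains all trees of maximum degree at most 3, GIPF is strongly NP-hard in each of the following cases:*

*(a) $|\Sigma|=8$ and $K$ is part of the input;*

*(b) $K=2$, or $K=3$, and $\Sigma$ is part of the input.*

Part (a) contains [3, Theorem 6] and lowers its degree bound from 4 to 3. Part (b) contains [3, Theorems 4 and 5].

## 5 Conclusion

Path counts taken with the root marked determine the corresponding counts of a join. This fact alone makes exhaustive generation of trees polynomial, once trees with repeated profiles are discarded. For every degree bound $D\ge3$, including $D=\infty$, and with or without tottering paths, GIPF for trees is:

- solvable in time polynomial in $n$ when both $K$ and $\Sigma$ are fixed;
- strongly NP-hard when $K$ is unbounded, already for eight letters;
- strongly NP-hard when $\Sigma$ is unbounded, already for $K=2$.

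As in [3], the exponent of the polynomial is large, and we make no claim of practical efficiency.
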